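# Bounds on the Failure-Reaching Times That a Grid Can Certify for Smooth Discrete-Time Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid abstraction of a control system can certify that every control sequence leads from a given cell to a failure set. The certificate comes with a deadline, which is at most the number $N$ of cells. In this paper, we ask how late a certified failure can actually occur.

We consider systems on a box in dimension $n\ge2$ whose Jacobians are Lipschitz in the state. We assume that the failure function is close to zero only on a set of proportionally small volume, and that the abstraction strictly overestimates the Lipschitz constants. For a uniform grid with cell radius $\varepsilon$, we prove that every trajectory from a certified cell fails within $N\varepsilon^{1/4}$ steps, up to logarithmic factors. A grid that is finer by a constant factor certifies this deadline. The proof needs no invertibility, stability, or hyperbolicity.

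Conversely, for every small $\varepsilon$, we construct a system with three actions in which a certified failure can be postponed for $N\varepsilon^{(n-1)/(2n)}$ steps, up to logarithmic factors. Its regularity constants do not depend on $\varepsilon$, and its domain has polylogarithmic volume. The exponents match in the plane, where a grid of about $\varepsilon^{-2}$ cells can certify failures about $\varepsilon^{-7/4}$ steps ahead. For $n\ge3$, a gap remains. Both bounds extend to Hölder Jacobians.

**Keywords:** Reachability analysis, Discrete abstractions, Pseudo-orbits

## 1 Introduction

Grid abstractions give sound answers to safety questions about nonlinear systems over an unbounded time horizon. Tabbara, Badr, and Sibai [1] use them to bound avoid and reach-avoid value functions from both sides. Their upper bound also predicts when failure will happen. If the $k$-th iterate of the upper avoid bound is nonpositive on a cell, then every trajectory from that cell reaches the failure set within $k$ steps.

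This raises the question of how far ahead a given grid can see. A trajectory from a certified cell cannot visit a cell twice before failing, so it fails within $N$ steps on a grid of $N$ cells. We know of no better general bound for smooth systems. In the Dubins car experiment of [1], however, the iteration ends after 89 steps on $120^3$ cells.

In this paper, we show that smoothness improves the pigeonhole bound by a power of the cell radius. Consider a trajectory that survives for too long. By perturbing it over whole time windows, rather than at a single step, we steer a late part of it back onto an early part. The perturbations are smaller than the slack of the abstraction. Hence the abstraction contains a cycle and cannot certify failure.

We also show that the improvement is limited. A smooth system can stretch its state to act on fine digits, and so undo a slow drift. A controller can repeat this many times without ever being able to survive indefinitely.

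Let the Jacobian be $\alpha$-Hölder in the state, and put $\beta=\alpha/(1+\alpha)$. Under Assumption 1 below, and omitting logarithmic factors, we make the following contributions:

- For $n\ge2$ and $0<\alpha\le1$, we prove that every trajectory from a certified cell fails within $N\varepsilon^{\beta/2}$ steps. On a grid that is finer by a constant factor, this many value iterations suffice to certify the cell again (Theorem 2).
- For $n\ge2$ and $0\le\alpha\le1$, we construct systems, depending on $\varepsilon$, in which a certified failure can be postponed for $N\varepsilon^{\beta(n-1)/n}$ steps (Theorem 3). This determines the worst-case exponent for $n=2$. The case $\alpha=0$ shows that a Lipschitz bound on the dynamics alone gives no power saving.

## 2 Related Work

Our question concerns the guarantees of symbolic control, while our proofs draw on smooth dynamics and on computation with perturbed systems.

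### 2.1 Symbolic control and reachability analysis

The closest work is [1], whose abstraction and upper bound we use. It proves that the certified failure-reaching time is sound and that the iteration terminates, but it does not estimate how large this time can be. Mazo and Tabuada [2] and Reissig and Rungger [3] bound optimal target-reaching times by values computed on an abstraction. Liu, Tabbara, Sibai, and Mallada [4] study how many samples are needed to approximate a forward reachable set. We instead bound, before any computation, the times that a given resolution can certify.

The correspondence between abstract paths and perturbed trajectories in Proposition 1 is standard [5, 6].

### 2.2 Pseudo-orbits and closing lemmas

Richeson and Wiseman [7, Proposition 22] use a covering argument to bound the $\varepsilon$-chain recurrence time of a continuous chain transitive map. On an $n$-dimensional box, their bound is $O(\varepsilon^{-n})$, the analogue of the pigeonhole bound above. Quantitative closing lemmas for smooth maps, such as that of Climenhaga and Pesin [8], assume hyperbolicity along the orbit.

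We borrow two ideas from this literature. Spreading a correction over many steps goes back to Pugh [9]. Relating bounded solutions of the linearized dynamics to a hyperbolic splitting goes back to Mañé [10], and Tikhomirov [11] develops this approach on finite time intervals. In our setting, two nearby states may have unrelated pasts and may be followed by different controls, so their splittings need not be close. Proposition 4 handles this difficulty.

### 2.3 Computation with perturbed dynamical systems

Perturbations limit what a dynamical system can compute [12, 13, 14]. These works study computability and complexity classes, which do not distinguish between powers of $\varepsilon$. Our construction uses baker maps to shift digits, as Moore does [15]. Its long route through the state space resembles the paths that Hirsch, Papadimitriou, and Vavasis [16] embed in Lipschitz maps. Unlike those paths, ours must be realized with a uniformly Hölder Jacobian.

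## 3 Preliminaries

We write $\|\cdot\|$ for the infinity norm of a vector or sequence and for the induced operator norms. We put $B=[-1,1]^n$ and $B_\rho(x)=x+\rho B$. The unit vectors are $e_1,\dots,e_n$, and logarithms are to base 2.

Let $n\ge2$, let $A$ be a finite action set, and consider
$$x_{t+1}=f(x_t,a_t),\qquad a_t\in A.$$
The domain $\mathcal X\subset\mathbb R^n$ is a compact axis-parallel box whose sides have length at least 1. The failure set is
$$\mathcal F=\{x\in\mathcal X:l(x)\le0\}\cup(\mathbb R^n\setminus\mathcal X).$$
The abstraction is built with Lipschitz constants $L_f$ and $L_l$.

**Assumption 1.** There are $\alpha\in[0,1]$, $H\ge1$, and $\Pi,\lambda>0$ such that:

- **(a)** Each $f(\cdot,a)$ is continuously differentiable on $\mathcal X$, with $\|Df(x,a)-Df(y,a)\|\le H\|x-y\|^\alpha$.
- **(b)** For all $\rho>0$, $\operatorname{vol}\{x\in\mathcal X:|l(x)|\le\rho\}\le\Pi\rho\operatorname{vol}(\mathcal X)$.
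- **(c)** On $\mathcal X$, each $f(\cdot,a)$ is $(L_f-\lambda)$-Lipschitz and $l$ is $(L_l-\lambda)$-Lipschitz.

Part (a) holds with $\alpha=1$ for sampled smooth differential equations. Part (b) holds for signed distances to balls, cylinders, and polytopes. Part (c) is obtained by adding $\lambda$ to any valid Lipschitz constants.

Throughout, $\beta=\alpha/(1+\alpha)\le1/2$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$, and the thresholds in "sufficiently small," depend only on $n,\alpha,H,\Pi,\lambda,L_f,L_l$. They do not depend on $\mathcal X$ or on the number of actions.

## 4 Discrete Abstractions

We recall the construction of [1, Sections 4, 5, and 8]. A grid is a finite family of closed boxes, called cells, whose union is $\mathcal X$. A cell $s$ has center $c_s$ and radius $\varepsilon_s$, half of its longest side. An absorbing state $s_\bot$, with $\overline l(s_\bot)\le0$, represents the complement of $\mathcal X$. For each cell $s$,
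$$\overline l(s)=l(c_s)+L_l\varepsilon_s,\qquad \Delta(s,a)=\{s':s'\text{ meets }B_{L_f\varepsilon_s}(f(c_s,a))\}.$$
The upper avoid iteration is
$$\overline V^{(0)}=\overline l,\qquad \overline V^{(k+1)}(s)=\min\Bigl\{\overline l(s),\ \max_{a\in A}\max_{s'\in\Delta(s,a)}\overline V^{(k)}(s')\Bigr\}.$$

A *positive path* is a sequence of cells with $\overline l(s_t)>0$ and $s_{t+1}\in\Delta(s_t,a_t)$ for some actions $a_t$. By induction, $\overline V^{(k)}(s)>0$ exactly when a positive path with $k$ transitions starts at $s$.

The *certified time* $\bar t(s)$ is the least $k$ with $\overline V^{(k)}(s)\le0$. We call $s$ *certified* if such a $k$ exists. Since the grid is finite, this happens exactly when no infinite positive path starts at $s$. Every trajectory from a certified cell reaches $\mathcal F$ by time $\bar t(s)$ [1, Section 8].

A *$\delta$-chain* is a finite or infinite sequence of points $x_t\in\mathcal X$ such that, for some actions $a_t$,
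$$l(x_t)>-\delta,\qquad \|x_{t+1}-f(x_t,a_t)\|\le\delta.$$
Put $L=\max\{L_f+1,L_l\}$.

**Proposition 1.** *Suppose that Assumption 1(c) holds.*

1. *If all cell radii are at least $\varepsilon$, then any cells containing the successive points of a $\lambda\varepsilon$-chain form a positive path.*
2. *If all cell radii are at most $\varepsilon$, then the centers of the cells of a positive path form an $L\varepsilon$-chain.*

*Proof.* If $x\in s$, then $\overline l(s)\ge l(x)+\lambda\varepsilon_s$ and $B_{\lambda\varepsilon_s}(f(x,a))\subseteq B_{L_f\varepsilon_s}(f(c_s,a))$. This gives (1). For (2), $\overline l(s)>0$ implies $l(c_s)>-L_l\varepsilon$, and $s'\in\Delta(s,a)$ implies $\|c_{s'}-f(c_s,a)\|\le(L_f+1)\varepsilon$. ∎

## 5 Chain Length Bounds

In this section, Assumption 1 holds with $\alpha>0$, and $\nu>0$ is sufficiently small. We fix a $\nu$-chain $x_0,\dots,x_T$, with actions $a_t$, such that
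$$\text{no infinite $5\nu$-chain starts at }x_0.\tag{1}$$
We first describe the perturbations of this chain that follow the linearized dynamics. We then use them to bound $T$.

Let $h=2^J$ be the largest power of two with $H(\nu h^2)^{1+\alpha}\le\nu$. Then
$$h\asymp\nu^{-\beta/2},\qquad \nu h^4\le1.$$
Put $D_t=Df(x_{t-1},a_{t-1})$. If $\|u\|\le h^2$ and $x_{t-1}+\nu u\in\mathcal X$, Taylor's formula gives, for every $u'$,
$$\|x_t+\nu u'-f(x_{t-1}+\nu u,a_{t-1})\|\le\nu\bigl(2+\|u'-D_tu\|\bigr).\tag{2}$$

A time $t$ is *clear* if $B_{2\nu h^2}(x_t)$ is disjoint from $\mathcal F$. Divide $\{1,\dots,T\}$ into consecutive intervals of $h$ times. Discard a final incomplete interval and every interval containing a time that is not clear. We call the remaining intervals *blocks*. A *window* is a block or an interval obtained from a block by repeated halving.

For a window $W=\{p,\dots,q\}$, let $\mathcal V_W$ be the space of sequences in $\mathbb R^n$ that vanish outside $\{p,\dots,q-1\}$. For $v\in\mathcal V_W$, define
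$$(\mathcal Dv)_t=v_t-D_tv_{t-1}.$$
This sequence vanishes outside $W$. Write $[z]_t$ for the sequence equal to $z$ at time $t$ and zero elsewhere.

For $t\in W$, call a pair $(v,z)\in\mathcal V_W\times\mathbb R^n$ *admissible* if
$$\|v\|\le h^2,\qquad \|\mathcal Dv-[z]_t\|\le1.$$
Such a pair describes a perturbation that leaves the chain, jumps by $\nu z$ at time $t$, and rejoins the chain by the end of $W$. Define
$$
\begin{aligned}
E^{\rm out}(W,t)&=\{v_t-z:(v,z)\text{ is admissible}\},\\
E^{\rm in}(W,t)&=\{v_t:(v,z)\text{ is admissible}\},\\
E(W,t)&=\{v_t:(v,0)\text{ is admissible}\}.
\end{aligned}
$$
The set $E(W,t)$ is convex and symmetric. It lies in both other sets and in $h^2B$, and it grows when $W$ is enlarged.

The first proposition expresses that a late part of the chain cannot be steered onto an early part.

**Proposition 2 (Separation).** *Let $W$ end before $W'$ begins, and let $t\in W$ and $t'\in W'$. Then*
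$$x_t+\nu\bigl(E^{\rm in}(W,t)+B\bigr)\quad\text{and}\quad x_{t'}+\nu\bigl(E^{\rm out}(W',t')+B\bigr)$$
*are disjoint.*

*Proof.* See Appendix A. ∎

The second says that, at most times in a window, a jump can be replaced by much smaller errors spread over the window.

**Proposition 3 (Spreading).** *For every window $W$, there are linear maps $Q_{W,t}:\mathbb R^n\to(\mathbb R^n)^W$, $t\in W$, such that*
$$[z]_t-Q_{W,t}z\in\mathcal D\mathcal V_W\quad\text{for all }z,\qquad \sum_{t\in W}\|Q_{W,t}\|\le n.$$

*Proof.* See Appendix B. ∎

The third is a packing bound that does not involve the dynamics. For a real $n\times n$ matrix $P$, put $\Theta(P)=\det(I+PP^\top)^{1/2}$.

**Proposition 4 (Packing).** *Let $\rho>0$ and $\theta^*\ge2$. Suppose that points $y_1,\dots,y_q$ and matrices $P_1,\dots,P_q$ satisfy $\Theta(P_i)\le\theta^*$, $B_{\rho\theta^*}(y_i)\subseteq\mathcal X$, and*
$$(y_i+\rho P_iB)\cap\bigl(y_j+\rho(P_j-I)B\bigr)=\emptyset\qquad(i<j).$$
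*Then $q\lesssim\operatorname{vol}(\mathcal X)\,\rho^{-n}(\theta^*)^{n-2}\log^n\theta^*$.*

*Proof.* See Appendix C. ∎

We now combine the three propositions.

**Theorem 1.** *Let $n\ge2$, let Assumption 1 hold with $\alpha>0$, and let $\nu$ be sufficiently small. Every $\nu$-chain $x_0,\dots,x_T$ that satisfies (1) has*
$$T\lesssim\operatorname{vol}(\mathcal X)\,\nu^{-n+\beta/2}\log^{3n}(1/\nu).$$

*Proof.* Put $N_\nu=\operatorname{vol}(\mathcal X)\nu^{-n}$. We show that $T\lesssim J^{3n}N_\nu/h$. We first count the discarded times and the windows in which some set $E(W,t)$ is large. At the remaining typical times, we construct matrices to which Proposition 4 applies.

*Step 1: Discarded times.* For $t<t'$, we have $\|x_t-x_{t'}\|>2\nu$. Otherwise, repeating $x_t,\dots,x_{t'-1}$ would contradict (1). Thus the sets $B_\nu(x_t)\cap\mathcal X$ are disjoint, and each has volume at least $\nu^n$.

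If $t$ is not clear, then $x_t$ is within $2\nu h^2$ of $\partial\mathcal X$, or $-\nu<l(x_t)\le2L_l\nu h^2$. By Assumption 1(b), the sets belonging to such times lie in a region of volume $O(\nu h^2\operatorname{vol}(\mathcal X))$. Since $\nu h^2\le h^{-2}$, there are $O(N_\nu/h^2)$ such times. Hence $O(h+N_\nu/h)=O(N_\nu/h)$ times were discarded.

*Step 2: Wide windows.* Put $\Lambda=6nJ$ and $\Gamma=n!\,(J\Lambda)^n$. Call a window $W$ *wide* if, for some $t\in W$,
$$\operatorname{vol}\bigl(E(W,t)+B\bigr)\ge|W|h/\Gamma.$$
Fix a length $2^j$ and choose such a time in every wide window of that length. The sets $x_t+\nu(E(W,t)+B)$ lie in $\mathcal X$, and they are disjoint by Proposition 2. These windows therefore have total length at most $\Gamma N_\nu/h$. Summing over $j=1,\dots,J$, wide windows of length at least 2 cover $O(J^{2n+1}N_\nu/h)$ times.

A symmetric convex set containing $n$ vectors with determinant $d$ has volume at least $|d|/n!$. It follows that, if $W$ is not wide, then
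$$\|v\|\le|W|h\,\|\mathcal Dv\|\qquad(v\in\mathcal V_W).\tag{3}$$
Indeed, a violating sequence can be scaled to have $\|v\|=|W|h\le h^2$ and $\|\mathcal Dv\|\le1$. Then some $v_t\in E(W,t)$ has a coordinate of absolute value $|W|h$. Together with $n-1$ unit vectors, it shows that $W$ is wide.

*Step 3: Decomposing a jump.* For a time $t$ in a block, let $W_j$ be the window of length $2^j$ containing $t$, and write $Q_j=Q_{W_j,t}$. Since $\mathcal V_{W_0}=\{0\}$, we have $Q_0z=[z]_t$. Call $t$ *typical* if
$$\|Q_j\|\le2nJ\,2^{-j}\qquad(j=1,\dots,J).$$
By Proposition 3 and Markov's inequality, each of these conditions fails for at most a fraction $1/(2J)$ of the times in a block. Thus at least half of the times in each block are typical.

Call a typical time *regular* if none of $W_1,\dots,W_J$ is wide, and fix such a time $t$. The map $\mathcal D$ is injective on $\mathcal V_{W_j}$, because it preserves the first nonzero term of a sequence. Also, $\mathcal V_{W_{j-1}}\subseteq\mathcal V_{W_j}$. Proposition 3 therefore gives linear maps $v^j:\mathbb R^n\to\mathcal V_{W_j}$ with
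$$\mathcal Dv^j(z)=(Q_{j-1}-Q_j)z.$$
By typicality and (3),
$$\|\mathcal Dv^j(z)\|\le\Lambda2^{-j}\|z\|,\qquad \|v^j(z)\|\le\Lambda h\|z\|.$$
Define the matrix $P^{(j)}$ by $P^{(j)}z=v^j(z)_t$. These two estimates give
$$2^j\Lambda^{-1}P^{(j)}B\subseteq E(W_j,t).\tag{4}$$

Now put $v(z)=\sum_jv^j(z)$ and $P=\sum_jP^{(j)}$. The sum telescopes, so
$$\mathcal Dv(z)-[z]_t=-Q_Jz,\qquad \|Q_Jz\|\le\Lambda\|z\|/h,\qquad \|v(z)\|\le J\Lambda h\|z\|.$$
Hence $(v(z),z)$ is admissible whenever $\|z\|\le b:=h/(J\Lambda)$. Consequently,
$$bPB\subseteq E^{\rm in}(W_J,t),\qquad b(P-I)B\subseteq E^{\rm out}(W_J,t).\tag{5}$$

*Step 4: A determinant bound at regular times.* We claim that $\Theta(P)\le2^nh$. Suppose otherwise. By the Cauchy–Binet formula, $\Theta(P)^2$ is the sum of the squares of the maximal minors of $[I\ \ P]$, of which there are at most $4^n$. Thus some $n$ columns have a determinant of absolute value greater than $h$. At least one of them is a column of $P$.

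Expand the chosen columns of $P$ using $P=\sum_jP^{(j)}$. We obtain $n$ columns taken from $I,P^{(1)},\dots,P^{(J)}$ whose determinant has absolute value greater than $h/J^n$. Let $j\ge1$ be the largest index that occurs.

By (4), all these columns lie in $E(W_j,t)+B$ after division by $\Lambda$. One of them remains in this set after a further multiplication by $2^j$. The set therefore has volume at least $2^jh/\Gamma$. So $W_j$ is wide, a contradiction.

*Step 5: Counting regular times.* Choose one regular time in every block that has one. Apply Proposition 4 to the corresponding points and matrices, in chronological order, with $\rho=\nu b$ and $\theta^*=2^nh$. Its disjointness hypothesis follows from (5) and Proposition 2. Its containment hypothesis holds because $\rho\theta^*\le2\nu h^2$ for small $\nu$. The number of these blocks is thus
$$O\bigl(N_\nu b^{-n}h^{n-2}J^n\bigr)=O\bigl(J^{3n}N_\nu/h^2\bigr).$$
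Hence there are $O(J^{3n}N_\nu/h)$ regular times. Every other typical time was counted in Step 2. Doubling the number of typical times and adding the discarded times proves the theorem. ∎

## 6 Failure-Reaching Time Guarantees

We now apply Theorem 1 to the abstraction. Put $N=\operatorname{vol}(\mathcal X)/(2\varepsilon)^n$, which is the number of cells of a uniform cubic grid with radius $\varepsilon$. The next theorem also covers adaptively refined grids.

**Theorem 2.** *Let $n\ge2$, let Assumption 1 hold with $\alpha>0$, and let $\varepsilon$ be sufficiently small. Let $s$ be a certified cell of a grid whose cell radii are all at least $\varepsilon$. There is a time*
$$T^*\lesssim N\varepsilon^{\beta/2}\log^{3n}(1/\varepsilon)$$
*with the following properties.*

1. *Under every control sequence, every trajectory starting in $s$ reaches $\mathcal F$ by time $T^*$.*
2. *On any second grid with cell radii at most $\lambda\varepsilon/(5L)$, every cell $s'$ whose center lies in $s$ is certified, with $\bar t(s')\le T^*$.*

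*Proof.* Put $\nu=\lambda\varepsilon/5$. By Proposition 1(1), no infinite $5\nu$-chain starts in $s$. Theorem 1 therefore bounds the length of every $\nu$-chain starting in $s$. A trajectory that has not yet reached $\mathcal F$ is such a chain, which gives (1). By Proposition 1(2), so is the sequence of centers of a positive path from $s'$ on the second grid. This gives (2). ∎

The theorem bounds the true failure-reaching time and the certified time on the finer grid. It makes no claim about $\bar t(s)$ on the original grid.

The discounted reach-avoid bounds of [1] also certify failure. For $\gamma\in(0,1)$ and cellwise upper bounds $\overline r$ on the reward, the upper value satisfies
$$\overline V_\gamma(s)=\min\Bigl\{\overline l(s),\ \max\Bigl\{\overline r(s),\ \gamma\max_a\max_{s'\in\Delta(s,a)}\overline V_\gamma(s')\Bigr\}\Bigr\}.$$

**Corollary 1.** *Under the assumptions of Theorem 2 on the system and the grid, its conclusions hold for every cell with $\overline V_\gamma(s)<0$. The bound does not depend on $\gamma$ or on the magnitude of $\overline V_\gamma(s)$.*

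*Proof.* Along a positive path, $\overline V_\gamma(s_t)<0$ implies $\overline V_\gamma(s_{t+1})\le\overline V_\gamma(s_t)/\gamma$. Since $\overline V_\gamma$ takes finitely many values, no infinite positive path starts at $s$. Thus $s$ is certified. ∎

## 7 Case Study: A System That Fails Late

We next construct a system in which the controller can wait while the state drifts slowly. It can also run a *ratchet* that undoes the drift inside a small cube, but it must then move on to a later cube. The ratchet varies on a fine scale, so we implement it by a sequence of maps with bounded $C^{1,\alpha}$ norms.

In this section, implicit constants depend only on $n$, and $o(\cdot)$ refers to $\varepsilon\to0$.

### 7.1 The ratchet

For a small constant $\kappa>0$ and $i<n$, define the shears
$$S_i^\pm(y)=y+\kappa\sin\bigl(\pi(y_i\pm y_n)\bigr)(e_i\mp e_n).$$
Let $S$ be their composition in any fixed order. Then $\|S(y)-y-\kappa u(y)\|\le C_0\kappa^2$, where $C_0$ depends only on $n$ and
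$$u_i(y)=2\sin(\pi y_i)\cos(\pi y_n)\quad(i<n),\qquad u_n(y)=-2\sin(\pi y_n)\sum_{i<n}\cos(\pi y_i).$$
Put $\Psi(y)=S(y)+(C_0+1)\kappa^2\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. This map commutes with translations by $2\mathbb Z^n$.

Since $|u_i(y)|\le2\pi n(y_i-\lfloor y_i\rfloor)$ for every $i$, taking $\kappa\le1/(2\pi n)$ gives
$$\Psi_i(y)\ge\lfloor y_i\rfloor+\kappa^2\qquad(i=1,\dots,n).\tag{6}$$
Thus the ratchet never decreases the integer part of a coordinate.

At $p=(\frac14,\dots,\frac14,\frac34)$, we have $u(p)=-(1,\dots,1,n-1)$. We fix $\kappa$ small enough that also
$$w:=p-\Psi(p)\in(0,1)^n.\tag{7}$$

### 7.2 A smooth implementation

Put
$$\ell=\log(1/\varepsilon),\qquad k=\lfloor\beta\ell/n\rfloor+1,\qquad K=(n-1)k,\qquad g=\frac{2^{-n-8}}{nK}.$$
Choose $\eta$ to be a negative power of two with $\eta\asymp2^k\varepsilon\ell^4$. Then
$$2^k\asymp\varepsilon^{-\beta/n},\qquad g\gtrsim1/\ell,\qquad 2^K\eta\asymp\varepsilon^{1-\beta}\ell^4=o(g).\tag{8}$$

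A *program* is a finite list of smooth maps of $\mathbb R^n$, called *instructions*. Each has a closed, possibly empty, *guard*, which will become part of the failure set. With $R=n+4$, an instruction is *tame* if its $C^{1,\alpha}$ norm on $B_{2R}(0)$ is $O(1)$.

The *exact run* applies the instructions in order. A *$\mu$-run* adds an error of norm at most $\mu$ after each instruction. It must also keep the input of each instruction at distance less than $\mu$ from the complement of its guard.

**Proposition 5.** *Fix a shear $S_i^\pm$ and put $\psi(x)=(x_i\pm x_n+1)/4$. There is a program of $O(\ell^3)$ tame instructions, each guard being empty or a coordinate slab, with the following properties. Let $x\in[\frac1{16},\frac{15}{16}]^n$, let $\mu=O(\varepsilon)$, and let $\varepsilon$ be sufficiently small.*

1. *If $\operatorname{dist}(2^j\psi(x),\frac12+\mathbb Z)>g$ for all $0\le j<K$, then the exact run from $x$ meets no guard and ends at $\eta S_i^\pm(x/\eta)$.*
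2. *Every partial or complete $\mu$-run from $x$ stays in $B_3(0)$. A complete one ends within $o(\eta)$ of $\eta S_i^\pm(x/\eta)$.*

*Proof.* See Appendix D. ∎

### 7.3 Results

**Theorem 3.** *Let $n\ge2$ and $\alpha\in[0,1]$. For every sufficiently small $\varepsilon$, there are a system with three actions, a box $\mathcal X$ of volume $O(\log^3(1/\varepsilon))$, and a uniform grid of $N$ cubes with radius $\varepsilon$ such that:*

1. *Assumption 1 holds with constants that do not depend on $\varepsilon$.*
2. *Some trajectory starting in a certified cell avoids $\mathcal F$ for at least*
$$N\varepsilon^{\beta(n-1)/n}\log^{-4n}(1/\varepsilon)$$
*steps.*

*Proof.* We assemble a program and place its instructions at separate locations in the state space. We then show that no chain survives forever, and exhibit a trajectory that survives for the stated time.

*Step 1: The program.* Begin with the identity, guarded by the complement of $(\frac18,\frac78)^n$. Append the programs of Proposition 5 in the order defining $S$. Then append the translation by $\eta(C_0+1)\kappa^2\mathbf 1+2\eta e_n$. Finish with *optional* translations by
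$$2\eta e_i-\sum_{j>i}e_j\quad(i<n),\qquad 2^j\eta e_i\quad\bigl(i\le n,\ 1\le j\le\log(1/\eta)\bigr).$$
The program has $M=O(\ell^3)$ instructions.

Each scaled shear is $O(1)$-Lipschitz and moves points by at most $\kappa\eta$. Proposition 5 therefore applies to each of them in turn. For $\mu=O(\varepsilon)$, every $\mu$-run stays in $B_R(0)$, and a complete run from $x$ ends at
$$\eta\Psi(x/\eta)+d+o(\eta).\tag{9}$$
Here $d$ is $2\eta e_n$ plus the chosen optional translations. It lies in $2\eta\mathbb Z^n$ and is lexicographically positive, since each summand is.

Conversely, every lexicographically positive $d\in2\eta\mathbb Z^n$ with $\|d\|\le\frac12$ can be obtained. If its first nonzero coordinate has index $i<n$, use the translation of the first kind with that index. Otherwise use none of that kind. In both cases, the coordinates of the remainder are multiples of $2\eta$ in $[0,\frac32]$. Their binary expansions give the translations of the second kind.

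*Step 2: The system.* Arrange the points $10Rje_1$, $0\le j<M$, in a cycle $o_0=0,o_1,\dots,o_M=o_0$, by listing even $j$ in increasing order and then odd $j$ in decreasing order. Consecutive points are at most $20R$ apart. Let $\mathcal X$ be the smallest box containing all $B_{3R}(o_j)$, with its sides rounded up to multiples of $2\varepsilon$. Its volume is $\asymp M$.

Fix a smooth cutoff $\zeta$ that equals 1 on $B_R(0)$ and vanishes outside $B_{2R}(0)$. For $a\in\{0,1\}$, let $\phi_j^a$ be instruction $j$, except that an optional instruction is replaced by the identity when $a=0$. Define
$$
\begin{aligned}
f(x,a)&=x+\sum_{j=0}^{M-1}\zeta(x-o_j)\bigl(o_{j+1}+\phi_j^a(x-o_j)-x\bigr),\\
f(x,\mathrm{wait})&=x+\frac{\eta}{m}w+10R\bigl(1-\zeta(x)\bigr)e_2.
\end{aligned}
$$
The cutoffs have disjoint supports and the instructions are tame. Hence these maps have uniformly bounded Lipschitz constants and satisfy Assumption 1(a) uniformly, for every value of $m$. Let $L_f$ exceed this Lipschitz bound by 1, and take $L_l=2$ and $\lambda=1$. Now set
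$$\mu=L\varepsilon,\qquad m=\Bigl\lfloor\frac{\eta\min_iw_i}{2\mu}\Bigr\rfloor\asymp\eta/\varepsilon.$$

Intersect the guard of instruction $j$ with $B_{2R}(0)$ and translate it by $o_j$. Let $l$ be the signed infinity-norm distance to the union of these sets. It is 1-Lipschitz. The boundary of the union consists of $O(M)$ flat faces of bounded size, so Assumption 1(b) holds uniformly. This proves (1).

*Step 3: Certification.* Suppose that an infinite $\mu$-chain starts in $B_R(0)$. Actions 0 and 1 execute a $\mu$-run of the program, moving from $B_R(o_j)$ to $B_R(o_{j+1})$. Waiting in $B_R(o_j)$ with $o_j\ne0$ leads out of $\mathcal X$. Hence the chain consists of complete $\mu$-runs and of waiting steps in $B_R(0)$.

Each waiting step increases every coordinate by at least $\mu$ and at most $\eta+\mu$. The first guard therefore prevents infinitely many consecutive waiting steps, so there are infinitely many runs.

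Consider the integer vector $\iota(x)=\lfloor x/\eta\rfloor$ at the visits to $B_R(0)$. Waiting decreases none of its entries. By (6) and (9), a run from $x$ ends at a point $x'$ with $\iota(x')\ge\iota(x)+d/\eta$ in every entry. Thus each run strictly increases $\iota$ in lexicographic order. This is impossible, because $\iota$ takes finitely many values.

By Proposition 1(2), every cell with its center in $B_R(0)$ is certified.

*Step 4: A long trajectory.* The cubes of the lattice $2\eta\mathbb Z^n$ tile $[\frac14,\frac34]^n$. Each contains one *site*, meaning a point of $\eta p+2\eta\mathbb Z^n$. Call a site *good* if the exact run from it meets no guard.

Consider a site that is not good, and the first shear program in which a guard is met. Its input $x'$ lies within $\eta$ of the site. By Proposition 5(1), $\operatorname{dist}(2^j\psi(x'),\frac12+\mathbb Z)\le g$ for some $j<K$. By (8), the same distance is at most $2g$ throughout the cube of the site.

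For fixed $j$, the values of $\psi$ in $[0,1]$ with this property form a set of length $4g$. Under Lebesgue measure on $[0,1]^n$, the density of $\psi$ is at most 4. The cubes of the sites that are not good therefore have total volume at most
$$2nK\cdot16g=2^{-n-3}.$$
So at least half of the $(4\eta)^{-n}$ sites are good.

List the good sites in lexicographic order as $q_1,q_2,\dots$, and start at $q_1-\eta w$. From $q_i-\eta w$, wait $m$ steps to reach $q_i$. Then run the program with $d=q_{i+1}-q_i$. By (7), this leads to $q_{i+1}-\eta w$. The trajectory starts in a certified cell and meets no guard. Its length is at least
$$\tfrac12m(4\eta)^{-n}\asymp\varepsilon^{-n+\beta(n-1)/n}\ell^{-4(n-1)}.$$
Since $N\lesssim\ell^3\varepsilon^{-n}$, claim (2) follows for small $\varepsilon$. ∎

For $n=2$, Theorems 2 and 3 have the same power of $\varepsilon$. A sound certified time is never smaller than the true failure-reaching time, so the exponent is optimal in both parts of Theorem 2.

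## 8 Conclusion

We studied how long a failure certified by the abstraction of [1] can be postponed. Under Assumption 1 with Lipschitz Jacobians, the worst case lies between $N\varepsilon^{(n-1)/(2n)}$ and $N\varepsilon^{1/4}$, up to logarithmic factors. In the plane, both bounds equal $N\varepsilon^{1/4}$.

We have not determined the exponent for $n\ge3$. We also do not know whether the slack in Assumption 1(c) can be removed, or whether a single system can attain the lower bound at infinitely many resolutions. The corresponding question for target-reaching times, where the controller opposes the discretization error, is left open.

## Appendix A Proof of Proposition 2

Suppose that the two sets meet. Then there are admissible pairs $(v,z)$ for $(W,t)$ and $(v',z')$ for $(W',t')$ with
$$\|x_t+\nu v_t-x_{t'}-\nu(v'_{t'}-z')\|\le2\nu.$$
For $t\le i<t'$, put $y_i=x_i+\nu(v_i+v'_i)$. The sequences $v$ and $v'$ have disjoint supports consisting of clear times. Hence $y_i\in\mathcal X$ and $l(y_i)>-\nu$.

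The sequences $\mathcal Dv$ and $\mathcal Dv'$ also have disjoint supports, so $\|(\mathcal D(v+v'))_i\|\le1$ for $t<i<t'$. By (2), $y_t,\dots,y_{t'-1}$ is a $3\nu$-chain.

Since $v_{t'-1}=0$, inequality (2) also places $f(y_{t'-1},a_{t'-1})$ within $3\nu$ of $x_{t'}+\nu(v'_{t'}-z')$. It is therefore within $5\nu$ of $y_t$. Thus the points $y_i$ form a closed $5\nu$-chain.

For $q=\max W$, we have $t\le q<t'$ and $y_q=x_q$. Following $x_0,\dots,x_q$ and then repeating the closed chain contradicts (1). ∎

## Appendix B Proof of Proposition 3

The space $\mathcal V_W$ has dimension $n(|W|-1)$, and $\mathcal D$ is injective on it. Thus
$$Y=(\mathbb R^n)^W/\mathcal D\mathcal V_W$$
has dimension $n$. Give $Y$ the quotient of the infinity norm, and let $\varpi$ be the quotient map.

Auerbach's lemma [17] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Let $\varphi_1,\dots,\varphi_n$ be these functionals for $Y$. Then $\|y\|_Y\le\sum_j|\varphi_j(y)|$.

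Each $\varphi_j\circ\varpi$ has norm 1 with respect to the infinity norm, so the absolute values of its coefficients sum to 1. Consequently,
$$\sum_{t\in W}\sum_{i=1}^n\|\varpi[e_i]_t\|_Y\le\sum_{j=1}^n\sum_{t,i}|\varphi_j(\varpi[e_i]_t)|=n.$$
Let $Q_{W,t}e_i$ be a representative of $\varpi[e_i]_t$ with minimal norm, and extend linearly. Then $[z]_t-Q_{W,t}z\in\mathcal D\mathcal V_W$ and $\|Q_{W,t}\|\le\sum_i\|\varpi[e_i]_t\|_Y$. Summing over $t$ proves the claim. ∎

## Appendix C Proof of Proposition 4

We assign to the indices disjoint sets in the product of the state space and the space of matrices. In this appendix, $|\cdot|$ denotes the Euclidean norm and its operator norm. Put $Z_i=(I+P_iP_i^\top)^{1/2}$ and
$$\Omega_i=\Bigl\{\bigl(y_i+\tfrac\rho6Z_iz,\ P_i+Z_iU\bigr):|z|\le1,\ |U|\le\tfrac1{20}\Bigr\}\subset\mathbb R^n\times\mathbb R^{n\times n}.$$

*Step 1: Disjointness.* Suppose that $\Omega_i$ meets $\Omega_j$, where $i<j$. For $\xi\in\mathbb R^n$, put $m_i=|Z_i\xi|=|(\xi,P_i^\top\xi)|$, and define $m_j$ in the same way. The common point gives
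$$|(P_i-P_j)^\top\xi|\le\frac{m_i+m_j}{20},\qquad |\xi\cdot(y_j-y_i)|\le\frac{\rho(m_i+m_j)}6.$$
The first inequality implies $m_i\le m_j+(m_i+m_j)/20$, and so $m_i\le2m_j$. Therefore
$$
\begin{aligned}
|P_i^\top\xi|+|(P_j-I)^\top\xi|
&\ge\max\{|\xi|,|P_j^\top\xi|\}-\tfrac3{20}m_j\\
&\ge\bigl(\tfrac1{\sqrt2}-\tfrac3{20}\bigr)m_j\ \ge\ \tfrac12m_j\ \ge\ \rho^{-1}|\xi\cdot(y_j-y_i)|.
\end{aligned}
$$
The left side is the support function of the compact convex set
$$\{P_iz-(P_j-I)z':|z|\le1,\ |z'|\le1\}.$$
As $\xi$ is arbitrary, this set contains $(y_j-y_i)/\rho$. The Euclidean unit ball lies in $B$, so this contradicts the hypothesis.

*Step 2: Available volume.* The singular values $p_1,\dots,p_n$ of a real square matrix have, under Lebesgue measure, a density proportional to $\prod_{i<j}|p_i^2-p_j^2|$ [18]. Since $\Theta(P)^2=\prod_i(1+p_i^2)$, this product is at most $\Theta(P)^{2n-2}$.

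For $\theta\ge1$, the set $\{p\in[0,\infty)^n:\prod_i\max(1,p_i)\le\theta\}$ has volume $O(\theta(1+\log\theta)^{n-1})$, by induction on $n$. Hence
$$\operatorname{vol}\{P:\Theta(P)\le\theta\}\lesssim\theta^{2n-1}(1+\log\theta)^{n-1}.\tag{10}$$

*Step 3: Counting.* Since $\det Z_i=\Theta(P_i)$, we have $\operatorname{vol}(\Omega_i)\asymp\rho^n\Theta(P_i)^{n+1}$.

Let $(y,P)\in\Omega_i$. All eigenvalues of $Z_i$ are at least 1, so $|Z_i|\le\theta^*$ and $y\in\mathcal X$. Moreover, $|(\xi,P^\top\xi)|\le2|Z_i\xi|$ for every $\xi$, which gives $\Theta(P)\le2^n\Theta(P_i)$.

By Step 1 and (10), the number of indices with $\theta\le\Theta(P_i)<2\theta$ is
$$O\bigl(\operatorname{vol}(\mathcal X)\,\rho^{-n}\theta^{n-2}(1+\log\theta)^{n-1}\bigr).$$
Sum over the powers of two $\theta\in[1,\theta^*]$ and use $n\ge2$. ∎

## Appendix D Proof of Proposition 5

*Step 1: Stretching.* The first instruction changes to the affine coordinates $y_1=\psi(x)$ and $y_2=x_i$, with $y_3,\dots,y_n$ equal to the coordinates of $x$ other than $x_i$ and $x_n$. Since $1/\eta$ is even, the scaled shear becomes
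$$y_2\mapsto y_2+\kappa\eta\sin(4\pi y_1/\eta).$$
Both the input and its sheared image have $y\in[0,1]^n$.

Put $\vartheta=\frac12-g$. A *baker move* in coordinate $j\ge2$ is
$$(y_1,y_j)\mapsto\bigl(2y_1-\sigma,\ \vartheta y_j+(1-\vartheta)\sigma\bigr),$$
where $\sigma=1$ if $y_1>\frac12$ and $\sigma=0$ otherwise. It maps the unit cube into itself. Apply $k$ moves in each of the coordinates $2,\dots,n$. These $K$ moves multiply $y_1$ by $2^K$ modulo 1. They multiply $y_2$ by $\vartheta^k$ and add a term depending only on the original $y_1$.

By (8), $\omega=2^{1-K}/\eta$ is a positive integer. Apply the instruction
$$y_2\mapsto y_2+\vartheta^k\kappa\eta\sin(2\pi\omega y_1),\tag{11}$$
and then undo the baker moves and the change of coordinates. The result is exactly the scaled shear.

The added term in (11) has derivative $O(2^{-k}\eta\omega)=O(2^{-nk})$. The $\alpha$-Hölder seminorm of this derivative is
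$$O(2^{-nk}\omega^\alpha)=O\bigl(\varepsilon^{\beta-\alpha(1-\beta)}\bigr)=O(1).$$
Thus (11) is tame.

*Step 2: Smooth baker moves.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-\frac14]$ and to 1 on $[\frac14,\infty)$. Replace each baker move by the following three maps, applied in order:
$$(y_1,y_j)\mapsto(2y_1,\vartheta y_j),$$
$$y_j\mapsto y_j+(1-\vartheta)\chi\Bigl(\frac{y_1-1}{g}\Bigr),\qquad y_1\mapsto y_1-\chi\Bigl(\frac{y_j-1/2}{g}\Bigr).$$
Give the first map the guard $\{|y_1-\frac12|\le g\}$. The other two maps are shears. Split each into $\lceil g^{-2}\rceil$ equal shears, which have bounded $C^2$ norms on $B_{2R}(0)$. To undo a move, apply the inverse instructions in reverse order, without guards. The program then has $O(Kg^{-2})=O(\ell^3)$ tame instructions.

Suppose that a move receives $y\in[0,1]^n$ with $|y_1-\frac12|\ge g/2$. Then both arguments of $\chi$ have absolute value at least 1. The instructions therefore perform the baker move exactly, and each is affine within distance $g/2$ of its input. The same holds when the moves are undone, because the sheared point lies in the unit cube and has the same $y_1$. Before move $j+1$, the first coordinate is $2^j\psi(x)$ modulo 1. This proves (1).

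*Step 3: Errors.* Compare a $\mu$-run with the exact run from the same input. As long as they differ by at most $g/4$, the exact run has
$$|y_1-\tfrac12|\ge g-\mu-g/4\ge g/2$$
at every guard passed. Both runs then undergo the same affine maps, apart from instruction (11).

During the forward moves, their difference is $O(2^K\ell^3\mu)$ in $y_1$ and $O(\ell^3\mu)$ in the other coordinates. Instruction (11) adds $O(2^{K-nk}\ell^3\mu+\mu)=O(\ell^3\mu)$ to the difference in $y_2$.

Undoing the moves divides the existing difference in $y_1$ by $2^K$ and does not amplify new errors in that coordinate. It amplifies errors in each other coordinate by at most $\vartheta^{-k}\le2^{k+1}$.

All differences are thus $O(2^K\ell^3\mu)$, which is $o(g)$ by (8). By induction along the run, they never exceed $g/4$. The exact run stays in $[0,2]^n$, so the $\mu$-run stays in $B_3(0)$. The final difference is $O(2^k\ell^3\mu)=o(\eta)$, which proves (2). ∎
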